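\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Average-case complete graphical games: global computation from local random payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Finding a Nash equilibrium of a graphical game is PPAD-complete, but statistical physics has suggested that the task may be easy when the graph is random and the payoffs are independent. We show that these two conditions alone do not remove the difficulty. For every $\alpha\in(0,1)$ we construct an ensemble of $N$-player games on the union of three random perfect matchings. It has a large constant number of actions, one specially designed coupling matrix for each matching, and independent identically distributed local fields. Neither the couplings nor the law of the fields depend on $N$. For uniform fields, finding a mixed $N^{-\alpha}$-Nash equilibrium is average-case complete: it can be done efficiently with probability bounded away from zero if and only if every problem in PPAD is easy on uniformly random inputs. For a Baire-generic density of the fields, worst-case hardness of PPAD for randomized algorithms already implies that every efficient algorithm has vanishing success probability along a sequence of sizes. The mechanism is frustration on the cycles of random maps, which forces all equilibria of a typical instance to organize into a universal computer.
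\end{abstract}

\maketitle

\section{Introduction}\label{S1}

An equilibrium is a convincing prediction for a large system of agents only if some efficient process can reach it. Every finite game has a mixed Nash equilibrium \cite{Nash}, but finding one is complete for the class PPAD \cite{Pap,DGP,CDT}. This remains true for approximate equilibria of graphical games in which each agent has three neighbors \cite{Rub,DFHM}.

The hard games behind these results are wired by hand, one player at a time. Statistical physics is concerned instead with ensembles: one fixes a law for the local disorder, draws it independently at the vertices of a sparse random graph, and lets the size grow \cite{MM}. Ramezanpour, Realpe-Gomez and Zecchina \cite{RRZ} brought this program to graphical games. For two-action games with random payoffs on random regular graphs, they found that typical approximate pure equilibria, when they exist, are easily reached by message passing. They proposed extending the method to mixed equilibria, and they also studied games in which the payoffs depend on a global quantity.

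This leaves a basic question. Do a random graph and independent payoffs make Nash equilibria easy to find? There are reasons to hope so. A solution always exists, the graph is locally a tree, and games on trees can be solved by dynamic programming \cite{KLS}. Moreover, a fixed ensemble seems to offer no place where a hard instance could be written. Indeed, the evidence for hardness in sparse random systems usually concerns restricted classes of algorithms, because reductions from standard complexity assumptions are not available \cite{Gam}.

Here we give such reductions. For each $\alpha\in(0,1)$ we construct a game with finitely many actions on a random cubic graph formed by three perfect matchings. The couplings are fixed and the local fields are independent and identically distributed. With uniform fields, finding an $N^{-\alpha}$-Nash equilibrium is as hard as solving any PPAD problem on random inputs. If the density of the fields may vary, then the problem is easy on average for every density if and only if PPAD is easy in the worst case. The couplings are designed for this purpose and the number of actions is large. The results therefore do not contradict the observations of Ref.~\cite{RRZ}. They show that, if PPAD is hard, randomness of the graph and independence of the payoffs cannot by themselves guarantee an efficient algorithm at this accuracy.

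The proof connects the two themes of Ref.~\cite{RRZ}, by making local interactions generate global ones. A parity constraint on a random map forces some defects to be present, while keeping them rare. The distance to the defects supplies every player with a positive number that is polynomially small in $N$, although $N$ appears nowhere in the payoffs. With this number the players agree on global minima, elect leaders, and divide the graph into polynomially many cells that all touch one another. The cells then act as the processors of a computer.

Section \ref{S2} reviews earlier work and defines the ensemble. Section \ref{S3} states the theorems and constructs the small number. Section \ref{S4} builds the global structure, and section \ref{S5} deduces the theorems. We conclude in section \ref{S6}. The estimates on random graphs and random maps are proved in appendix \ref{details}.

\section{Related works and definitions}\label{S2}

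On a tree of bounded degree with a fixed number of actions, the dynamic programming of Ref.~\cite{KLS} finds an $\epsilon$-Nash equilibrium in time polynomial in $N$ and $1/\epsilon$. The existence of pure equilibria in random graphical games was studied in Ref.~\cite{DDM}. There are fast algorithms for several ensembles of random two-player games \cite{BVV,CLVZ}, and a quasipolynomial approximation scheme for smooth polymatrix games on random graphs of growing degree \cite{Yau}.

On the negative side, two-player games remain hard when a worst-case instance is randomly perturbed \cite{BBHR}. Hard distributions for PPAD have been obtained from cryptographic assumptions \cite{BPR,BCH} and from a random oracle \cite{ROM}. Converting them to graphical games by the usual reductions gives highly structured graphs and dependent payoffs. The closest precedents for our results are Levin's average-case complete tiling problem \cite{Lev}, the complete coloring problem on dense random graphs of Venkatesan and Levin \cite{VL}, and the hardness of a fixed translation-invariant interaction on a lattice \cite{GI}. From these works we take the idea of placing a universal machine in the local rules. We know of no earlier completeness theorem for Nash equilibria in a size-independent ensemble with independent payoffs on a sparse random graph.

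Let $N$ be even and let $\pi_1,\pi_2,\pi_3$ be independent uniform perfect matchings of $\{1,\dots,N\}$, regarded as involutions. Their union is a cubic graph $\mathcal G$, in which the edges of $\pi_c$ have color $c$. We allow parallel edges. They are absent with probability bounded away from zero, and conditioning on their absence gives a graph contiguous to the uniform random cubic graph \cite{Wor}.

Player $i$ chooses an action $\sigma_i$ in a finite set $\Lambda$ and receives
\begin{equation}\label{payoff}
M_i(\sigma_i|\sigma_{\partial i})=h(\sigma_i;\omega_i)+\sum_{c=1}^3J_c(\sigma_i,\sigma_{\pi_c i})\in[0,1].
\end{equation}
The vector $\omega_i$ consists of $r$ fair bits and $r$ real numbers with density $\rho$ on $[0,1]$. We call these the fields. They are independent of each other, of the other players' fields and of the graph. The matrices $J_c$ are rational, and $h(\sigma;\cdot)$ is affine with rational coefficients. A \emph{model} is a choice of $(\Lambda,r,h,J_1,J_2,J_3)$. Thus the payoff tables, with the neighbors listed by color, are independent and identically distributed. We take $\rho$ in the set $\mathcal D$ of continuous probability densities with $1/2\le\rho\le2$. This is a complete metric space in the supremum norm.

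A profile of independent mixed strategies is an $\epsilon$-Nash equilibrium if no player can raise her expected payoff by more than $\epsilon$. An \emph{algorithm} always means a randomized polynomial-time Turing machine. An algorithm $\mathcal A$ for the game receives the matchings, the bits, and the first $N$ binary digits of each real field. We write
\begin{equation}
P_{\mathcal A}(N,\rho)=\Pr\left(\mathcal A\text{ outputs an }N^{-\alpha}\text{-Nash equilibrium}\right),
\end{equation}
where the probability is over the game and the coins of $\mathcal A$.

A problem in PPAD has a solution for every input string, and solutions can be checked in polynomial time. We call it \emph{easy in the worst case} if some algorithm solves every input with probability at least $2/3$. We call it \emph{easy on average} if some algorithm solves a uniformly random $n$-bit input with probability $1-o(1)$. The class is closed under polynomial-time preprocessing of the input. Uniform inputs therefore cover all efficiently samplable distributions in which the sampler's coins are public.

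We use two known facts. First, finding an $\epsilon$-Nash equilibrium of a graphical game of bounded degree is in PPAD \cite{DGP}. Second, the following problem, called Pure-Circuit, is PPAD-complete (Theorem 2.1 of Ref.~\cite{DFHM}). We are given nodes and gates. Each gate involves three distinct nodes, each node is the output of exactly one gate, and cycles are allowed. We must give the nodes values in $\{0,1,\bot\}$ subject to two rules:
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\section{Local graphical games}\label{S3}

\subsection{Rigorous results}\label{S31}

For every $\alpha\in(0,1)$ there is a model, depending only on $\alpha$, for which the following two theorems hold.

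\textbf{Theorem (1)}: \emph{For the uniform density $\rho\equiv1$ the following are equivalent.
\begin{itemize}
\item[(a)] Some algorithm has $\liminf_N P_{\mathcal A}(N,1)>0$.
\item[(b)] Every problem in PPAD is easy on average.
\item[(c)] Some algorithm has $P_{\mathcal A}(N,1)\to1$.
\end{itemize}
Moreover, suppose there is a problem in PPAD that every algorithm solves with probability only $o(1)$ on uniform inputs. Then every algorithm has $P_{\mathcal A}(N,1)\to0$.}

The hypothesis of the last statement is known as public-coin hardness of PPAD. It is derived in Ref.~\cite{BCH} from cryptographic assumptions on learning with errors and iterated squaring. The next theorem needs no average-case assumption.

\textbf{Theorem (2)}: \emph{If some problem in PPAD is not easy in the worst case, then there is a dense $G_\delta$ set of densities $\rho\in\mathcal D$ for which every algorithm has
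\begin{equation}
\liminf_{N\to\infty}P_{\mathcal A}(N,\rho)=0.
\end{equation}
Otherwise a single algorithm has $P_{\mathcal A}(N,\rho)\to1$ for all $\rho\in\mathcal D$.}

In particular, in the first case there are hard densities arbitrarily close to the uniform one.

From now on $N$ is large and ``equilibrium'' means $N^{-\alpha}$-Nash equilibrium. In the construction, implied constants depend only on $\alpha$. ``With high probability'' means with probability $1-o(1)$, uniformly in $\rho\in\mathcal D$. Logarithms are in base $2$.

\subsection{Equilibria as local circuits}\label{S32}

Let $\mathcal H$ be the graph that joins $v$ to the six vertices $\pi_{c'}\pi_cv$ with $c\ne c'$. We write $u\sim v$ for its adjacency relation and $d(u,v)$ for its distance. A ball of radius $s$ in $\mathcal H$ has at most $2\cdot4^s$ vertices.

A \emph{local circuit} gives each vertex $v$ registers $y_v^1,\dots,y_v^R\in[0,1]$. Register $k$ has a color $c_k$ and a rational affine form $\ell^k$, the same for all $v$. The value $\ell_v^k$ is obtained by evaluating this form on the fields $\omega_w$ and on the registers of $\pi_1w,\pi_2w,\pi_3w$, where $w=\pi_{c_k}v$. One of these three vertices is $v$ itself. The following gadget is a version of those in Refs.~\cite{DGP,CDT}.

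\textbf{Lemma (1)}: \emph{For every local circuit there is a model with the following property. In every equilibrium, certain marginal probabilities $y_v^k$ of the players satisfy
\begin{equation}\label{gate}
\ell_v^k>\delta\ \Rightarrow\ y_v^k\ge1-\delta,\qquad
\ell_v^k<-\delta\ \Rightarrow\ y_v^k\le\delta,
\end{equation}
where $\delta=O(N^{-\alpha})$.}

\emph{Proof.} An action consists of $2R$ bits $(Y^k,Z^k)_{k\le R}$. Before rescaling to $[0,1]$, the payoff is
\begin{equation}
M_i=\sum_{k=1}^R\left[Y_i^k\left(2Z^k_{\pi_{c_k}i}-1\right)+Z_i^k\,\ell^k_{\pi_{c_k}i}(Y)\right].
\end{equation}
The last form involves only $\omega_i$ and the neighbors of $i$ in $\mathcal G$, so this has the shape (\ref{payoff}). Let $y$ and $z$ be the means of the bits. The expected payoff is the same expression in $y$ and $z$. Each player's regret is therefore a sum of nonnegative terms, one per bit, and each term is at most $\epsilon'=O(N^{-\alpha})$. Put $\delta=4\epsilon'$ and $w=\pi_{c_k}v$. If $\ell_v^k>\delta$, then $(1-z_w^k)\ell_v^k\le\epsilon'$ gives $z_w^k>3/4$. Next $(1-y_v^k)(2z_w^k-1)\le\epsilon'$ gives $y_v^k\ge1-\delta$. The other case is symmetric. $\square$

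It now suffices to describe one local circuit and analyze all solutions of (\ref{gate}). We use the following operations.

\emph{Arithmetic.} The choice $\ell=\ell'-y$ forces $y$ to be within $\delta$ of $\ell'$ truncated to $[0,1]$. In this way $v$ can copy the registers of any $u\sim v$. It can also copy $\omega_{\pi_1v}$, which we call the fields of $v$ from now on. Given the graph, these are still independent with the same law. Since $\max(x,x')=x'+(x-x')_+$, we can impose any fixed equation
\[
\text{register}=\text{expression}+O(\delta),
\]
where the expression is built from affine maps, minima and maxima and takes values in $[0,1]$. These equations may be cyclic.

\emph{Logic.} A register \emph{holds the bit} $b$ if it is within $\delta$ of $b$. By (\ref{gate}), a comparison holds the correct bit whenever its margin exceeds $\delta$. Boolean functions are computed with $\min$, $\max$ and $1-x$, followed by a comparison with $1/2$. This last comparison prevents errors in bits from accumulating. A conjunction holds $0$ as soon as one of its inputs does, whatever the other inputs are. Likewise, if $b$ holds a bit, then $\max\{\min(b,x),\min(1-b,x')\}$ selects $x$ or $x'$ up to $O(\delta)$, whatever the other value is.

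\emph{Spreading.} Fix a rational $\lambda\in[2^{-\alpha/4},1)$. For a register $s$, impose
\[
\hat s_v=\max\Big\{s_v,\ \lambda\max_{u\sim v}\hat s_u\Big\}+O(\delta).
\]
The right side is a $\lambda$-contraction of $\hat s$ in the supremum norm. Comparing with its exact fixed point gives
\begin{equation}\label{spread}
\hat s_v=\max_u\lambda^{d(u,v)}s_u+O(\delta).
\end{equation}

\subsection{Frustration on random maps}\label{S33}

We would like the players to agree on the minimum of a register $x$. The natural equation $\mu_v=\min\{x_v,\min_{u\sim v}\mu_u\}$ fails, because it has the spurious solution $\mu=0$. Adding a positive toll at each step removes this solution. However, the toll must be much larger than $\delta$ and much smaller than the accuracy we want, and the payoffs contain no number that depends on $N$. We now force the equilibrium to produce one.

Let $A$ be the adjacency matrix of $\mathcal G$. Lemmas (2) and (3) are proved in the appendix.

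\textbf{Lemma (2)}: \emph{With high probability the graph has the following properties.
\begin{itemize}
\item[(G1)] On vectors orthogonal to the constants, $A$ has norm at most $2.83$.
\item[(G2)] Every ball of radius $R_0=\lfloor\frac15\log N\rfloor$ in $\mathcal G$ contains at most one cycle, counting a pair of parallel edges as a cycle.
\item[(G3)] The diameter of $\mathcal H$ is at most $2\log N$. At most $N^{1.6}$ pairs have $d(u,v)>s_0=\lceil\frac34\log N\rceil$.
\end{itemize}}

A \emph{random map of type} $j\in\{1,2,3\}$ is defined as follows. Each $v$ uses one of its fair bits to choose a color $c\ne j$, and sets $f(v)=\pi_c\pi_jv$. Let $Z(f)$ be the set of periodic points of $f$.

\textbf{Lemma (3)}: \emph{(a) For each type, the number of cycles of $f$ tends to infinity in probability.}

\emph{(b) Fix a graph satisfying (G1) and (G2), and put $d_0=\lfloor(\log N)/4000\rfloor$. For every vertex $v$ there is a type for which
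\begin{equation}
\Pr\big(d(v,Z(f))\le d_0\big)\le2N^{-1/2000}.
\end{equation}}

We use $4000$ independent maps of each type. For each map $f$, vertex $v$ has another fair bit $\xi_v$ and a register $x_v$, on which we impose the Boolean rule
\begin{equation}\label{parity}
x_v=\xi_v+\sum_{u:\,f(u)=v}x_u\pmod 2.
\end{equation}
To implement it, $v$ inspects $u=\pi_j\pi_cv$ for each $c\ne j$. It compares $x_u$ with $1/2$ and takes the conjunction of the result with the bit ``$u$ chose $c$''. It then adds the two outcomes and $\xi_v$ modulo $2$.

The \emph{defect} at $v$ is the register $s_v=\min(x_v,1-x_v)+O(\delta)$. Let $\gamma_v$ be a register computing the minimum of $\hat s_v$ over the $12000$ maps. Put $\beta=10^{-4}\log(1/\lambda)$, so that $0<\beta\le\alpha/40000$.

\textbf{Lemma (4)}: \emph{With high probability, in every equilibrium and at every vertex,
\begin{equation}\label{toll}
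\tfrac15N^{-\alpha/2}\le\gamma_v\le N^{-2\beta}.
\end{equation}}

\emph{Proof.} Fix one map. Suppose that every $x_v$ is within $1/4$ of a bit. Then the rounded values satisfy (\ref{parity}) exactly. Sum the equation over a connected component of the map. Every $x_u$ occurs once on each side, so $\sum\xi_v$ is even on that component. The components correspond to the cycles of $f$, and their parities are independent fair bits. By Lemma (3a), with high probability each of the $12000$ maps has an odd component. On this event each map has a defect of size at least $1/4-O(\delta)$ in every equilibrium. The lower bound follows from (\ref{spread}), (G3) and $\lambda^{2\log N}\ge N^{-\alpha/2}$.

For the upper bound, note that the nonperiodic points of a map form a forest which contains all preimages of its vertices. By induction from the leaves, $x_v$ holds a bit for every $v\notin Z(f)$. Thus $s_v=O(\delta)$ outside $Z(f)$, and
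\[
\hat s_v\le\lambda^{d(v,Z(f))}+O(\delta).
\]
Given the graph, the maps are independent. By Lemma (3b), a fixed $v$ is within distance $d_0$ of $Z(f)$ for all the maps with probability at most $2^{4000}N^{-2}$. With high probability no vertex has this property. Then $\gamma_v\le\lambda^{d_0}+O(\delta)\le N^{-2\beta}$ everywhere. $\square$

That an odd feedback loop destroys the fixed points of a Boolean network is familiar from Kauffman's model \cite{FK}. Here the defects are used to measure the size of the system.

\section{Global interactions from local ones}\label{S4}

Throughout this section we assume (G1)--(G3) and (\ref{toll}), and we put $\zeta=N^{-\beta}$. So far only the graph and the binary fields have been used.

\subsection{Global quantities}\label{S41}

Suppose each $v$ has a register $x_v$ and, for each of its six edges in $\mathcal H$, a register $e_{vu}$. Call the directed edge $v\to u$ open if $e_{vu}$ holds $1$. Impose
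\begin{equation}\label{flood}
\mu_v=\min\Big\{x_v,\ \gamma_v+\min_{u\sim v}\max(\mu_u,1-e_{vu})\Big\}+O(\delta).
\end{equation}

\textbf{Lemma (5)}: \emph{Let $\Omega$ be the set of vertices reachable from $v$ along open edges. Suppose that every $e_{wu}$ with $w\in\Omega$ holds a bit, and that every $w\in\Omega$ is reachable from $v$ in at most $4\log N$ open steps. Then
\begin{equation}
\Big|\mu_v-\min_{w\in\Omega}x_w\Big|\le\zeta,
\end{equation}
whatever the registers $x$, $e$ and $\mu$ are outside $\Omega$.}

\emph{Proof.} We always have $\mu_w\le x_w+O(\delta)$. Along an open edge we have $\mu_w\le\mu_u+\gamma_w+O(\delta)$. A short path to the minimizer of $x$ gives
\[
\mu_v\le\min_\Omega x+O(N^{-2\beta}\log N).
\]
Conversely, let $w$ minimize $\mu$ on $\Omega$. For every edge out of $w$, open or not, $\max(\mu_u,1-e_{wu})\ge\mu_w-\delta$. The second term of (\ref{flood}) at $w$ is therefore at least $\mu_w+\gamma_w-\delta$. Since $\gamma_w/\delta\to\infty$, the equation can hold only if $\mu_w=x_w+O(\delta)$. Hence $\mu_v\ge\mu_w\ge\min_\Omega x-O(\delta)$. $\square$

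With all edges open, every vertex learns the global minimum of $x$ up to $\zeta$. Replacing $x$ by $1-x$ gives maxima. Thus a global quantity, which in Ref.~\cite{RRZ} is an additional argument of the payoffs, is here produced by the local game.

\subsection{Leaders and cells}\label{S42}

Choose an integer $q$ such that $\kappa=1/(4q)\le\beta/6$. Each vertex uses $9q+1$ real fields. Let $U_v$, $U_v'$ and $U_v''$ be the maxima of three disjoint groups of $q$, $4q$ and $4q-1$ of them. Call the remaining two $I_v$ and $W_v$. Define
\begin{equation}
\eta=\min_vU_v,\qquad\theta=\min_vU_v',\qquad L=\{v:U_v''<\theta\},\qquad m=|L|.
\end{equation}
The vertices of $L$ are the \emph{leaders}, and $I_v$ is the \emph{identifier} of a leader $v$. Assign each vertex to its nearest leader in $\mathcal H$, breaking ties toward the smallest identifier. The resulting classes are the \emph{cells}. A shortest path from a vertex to its leader stays in the cell, since a leader preferred by a vertex of the path would also be preferred by its starting point. Hence any two vertices of a cell are joined inside it by at most $4\log N$ edges.

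\textbf{Lemma (6)}: \emph{With high probability the following hold.
\begin{itemize}
\item[(a)] $\eta=N^{-4\kappa+o(1)}$ and $m=N^{\kappa+o(1)}$. In particular $m\eta\to0$ and $m\zeta/\eta\to0$.
\item[(b)] $|U''_v-\theta|>2\zeta$ for every $v$. The identifiers of the leaders differ from each other and from $0$ by at least $3\eta$.
\item[(c)] Every two cells are joined by an edge of $\mathcal H$.
\end{itemize}}

The proof is in the appendix and does not use the fields $W_v$. Random regular graphs are known to have large complete minors \cite{FKO}. What we need in addition is that a fixed local circuit finds the cells in all of its solutions, much as a silent self-stabilizing protocol would \cite{DGS}. This takes four steps.

First, Lemma (5) gives every vertex $\eta$ and $\theta$ with error $\zeta+O(\delta)$. By Lemma (6b), a comparison then tells each vertex whether it is a leader.

Second, we spread the leader bit and obtain $S_v=\lambda^{d(v,L)}+O(\delta)$. For $u\sim v$, the form $\frac{1+\lambda}2S_u-S_v$ is positive if $d(u,L)<d(v,L)$ and negative otherwise. Its modulus is at least a constant times $N^{-\alpha/2}$. So each vertex knows which of its edges lead closer to $L$.

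Third, we open exactly those edges and apply Lemma (5) to the register that equals $I_v$ at leaders and $1$ elsewhere. The leaders reachable from $v$ are exactly its nearest ones. Thus $v$ learns the identifier of its cell with error $O(\zeta)$.

Fourth, $v$ compares the distance between its cell's identifier and a neighbor's with $\eta$. This tells it which neighbors are in its own cell.

We can now apply Lemma (5) with the edges inside the cells open. A cell can therefore compute the maximum of any register over its vertices. In particular it can broadcast a register of its leader. Both operations have error $O(\zeta)$.

Say that a cell \emph{stores} a number with error $e$ if a given register is within $e$ of that number at all its vertices. Cells communicate by \emph{queries}. A query is specified by a register $x$ and a test. The test is a fixed Boolean combination of comparisons between registers of $v$ and of a neighbor $u$, and it always requires $u$ to be in a different cell. Each $v$ computes $\max_{u\sim v}\min(\text{test},x_u)$, and its cell takes the maximum of the results.

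Suppose that throughout a cell $C$ the tests hold bits that depend only on the cell of $u$. Suppose also that every cell $C'$ passing the test stores a number $x(C')$ with error $e$. By Lemma (6c), the query makes $C$ store
\begin{equation}\label{query}
\max\{x(C'):C'\text{ passes the test}\}\quad\text{with error }e+O(\zeta),
\end{equation}
where an empty maximum is $0$. The values of $x$ in the cells that fail the test are irrelevant. Each query uses a constant number of registers.

\subsection{A universal machine}\label{S43}

List the cells as $C_1,\dots,C_m$ by increasing identifier. Let $W_t$ be the field $W$ of the leader of $C_t$. Conditionally on everything used so far, the $W_t$ are independent with density $\rho$. Cell $C_t$ will perform step $t$ of a fixed machine.

The machine has a finite control and an initially blank one-way tape. It also has three counters $n_1,n_2,n_3$ and a threshold $\tau\in[0,1)$, all initially zero. In one step a counter may be kept, incremented or reset to zero. The threshold may be kept, reset to zero, or replaced by $\tau/2$ or $(1+\tau)/2$. So the machine can set $\tau$ to any dyadic number, one digit at a time. At step $t$ the control sees the scanned symbol and the \emph{coin} $\mathbf 1[W_t<\tau]$, where $\tau$ is the threshold left by step $t-1$.

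This threshold depends only on $W_1,\dots,W_{t-1}$. Hence
\begin{equation}\label{coin}
|W_t-\tau|>\eta\quad\text{at every step }t\le m,
\end{equation}
except with probability at most $4m\eta=o(1)$.

\textbf{Lemma (7)}: \emph{For any such machine, the circuit can be extended so that the following holds in every equilibrium, on the events of Lemma (6) and (\ref{coin}). Cell $C_t$ holds, as bits, the control state after step $t$ and the symbol written in that step. It stores with error $O(t\zeta)$ the threshold, and also $\eta$ times each of the following integers: the position just written, the new head position, and the three counters.}

\emph{Proof.} These numbers lie in $[0,1]$ because $m\eta\to0$. Every cell carries out the same procedure.

(i) It queries the largest identifier among the earlier cells. Here ``earlier'' is tested by asking whether the other identifier is smaller than its own by at least $\eta$. If the answer is below $\eta$, the cell is $C_1$ and it uses the initial configuration. Otherwise it fetches the registers of the earlier cell whose identifier is within $\eta$ of the answer. This cell is $C_{t-1}$.

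(ii) It queries the largest identifier among the earlier cells that wrote at the current head position. Equality of positions is tested with tolerance $\eta/2$. A further query fetches the symbol written by that cell. If there is no such cell, the symbol is blank.

(iii) It broadcasts $W_t$, compares it with the threshold, and applies the transition rule using Boolean operations, additions of $\pm\eta$, affine maps and selections.

We argue by induction on $t$. Every test is a conjunction that includes the condition ``earlier''. This condition depends only on the identifiers and on $\eta$, so it holds the correct bit. The machine registers of $C_t,C_{t+1},\dots$ therefore cannot disturb the queries of $C_t$. In the earlier cells all errors are $O(m\zeta)=o(\eta)$, while every comparison has an ideal margin of at least $\eta/2$. Hence all tests and all bits of $C_t$ are correct.

Each real number stored by $C_t$ is a constant, or comes from a single number of $C_{t-1}$ by keeping it, adding $\pm\eta$, or applying an affine map of slope $1/2$. By (\ref{query}), the error grows in one step by at most an additive $O(\zeta)$, with a constant independent of $t$. $\square$

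So far the equilibrium only performs an ordinary computation. We now let the machine write down a cyclic circuit, which the equilibrium must then solve.

We mark three control states, called NOR, LOW and HIGH. When the machine enters one of them at step $t$, we say that $C_t$ is a \emph{node cell} with name $n_1$ and inputs $n_2,n_3$. The machine will never use a name twice. It \emph{prints} a Pure-Circuit instance by creating one node cell for each node. It uses NOR for the output of a NOR gate, and LOW and HIGH for the two outputs of a PURIFY gate.

Every leader has one more register $X$, which is broadcast to its cell. A node cell queries the values $X'$ and $X''$ of the node cells named $n_2$ and $n_3$, testing names with tolerance $\eta/2$. Its leader makes the three comparisons
\begin{equation}\label{nodes}
\text{NOR: }X'+X''<\tfrac12,\qquad\text{LOW: }X'>\tfrac13,\qquad\text{HIGH: }X'>\tfrac23,
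\end{equation}
and selects as $X$ the one that corresponds to its control state.

Consider an instance that is completely printed within $m$ steps. Give a node the value $0$ if its leader has $X\le0.1$, the value $1$ if $X\ge0.9$, and $\bot$ otherwise. The fetched values differ by $O(\zeta)$ from the registers $X$ of the corresponding leaders. If both inputs of a NOR gate are $0$, then $X'+X''\le0.2+o(1)$ and the output is $1$. If some input is $1$, the output is $0$. Both LOW and HIGH reproduce an input in $\{0,1\}$. Finally, any input is at distance at least $1/6$ from one of the thresholds $1/3$ and $2/3$, so at least one of the two outputs is in $\{0,1\}$. The values therefore solve the instance.

It remains to choose the machine. A \emph{program} is a Turing machine that may write a dyadic number $\tau$ and request a coin with that threshold. Our machine goes through the pairs of positive integers $(e,T)$ in order of $e+T$. In \emph{job} $(e,T)$ it simulates program number $e$ on input $T$ for $T$ steps, serving each request at a new step. If the output is a valid Pure-Circuit instance, the machine prints it with fresh names. There is a constant $C_0$ such that job $(e,T)$ is finished by time $(e+T)^{C_0}$.

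This completes the local circuit, and Lemma (1) turns it into the model. We have proved the following.

\textbf{Theorem (3)}: \emph{There is an event $\mathcal E$ of probability $1-o(1)$, uniformly in $\rho\in\mathcal D$, with the following property. On $\mathcal E$, every equilibrium yields a solution of every Pure-Circuit instance output by a job with $(e+T)^{C_0}\le N^{\kappa/2}$.}

On $\mathcal E$, the leaders, their order and the run of the machine are determined by comparisons with margins at least $\zeta$. They can be computed from the first $N$ digits of the fields. The solutions can therefore be read from an equilibrium in polynomial time.

\section{Hardness of typical instances}\label{S5}

For a problem $\mathcal R$ in PPAD, let $\Psi$ be a polynomial-time reduction to Pure-Circuit. A solution of $\Psi(x)$ gives a solution of $x$ in polynomial time.

\subsection{Uniform fields}\label{S51}

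We prove Theorem (1). Take a program $e$ that, on input $T=n^a$, requests $n$ coins with threshold $1/2$, calls the resulting string $x$, and outputs $\Psi(x)$. For a suitable integer $a$ and all large $n$, it finishes within $T$ steps. Choose an integer $C$ such that Theorem (3) covers the job $(e,n^a)$ whenever $N\ge n^C$.

Given $x\in\{0,1\}^n$, we sample a game as follows. Draw the matchings and all fields except the $W_v$. Compute the leaders and their order from the first $N$ digits, breaking ties in any fixed way. Run the machine for as many steps as there are leaders, drawing each $W_t$ when it is needed. At the step that serves the $j$th request of job $(e,n^a)$, draw $W_t$ uniformly from $[0,1/2)$ if $x_j=1$ and from $[1/2,1)$ if $x_j=0$. Draw all other $W_v$ uniformly from $[0,1]$. Only the first $N$ digits of each field need to be generated.

If $x$ is uniform, then each $W_t$ is uniform conditionally on all earlier draws. So the game has the law of the ensemble, apart from an exponentially small error in sampling matchings from fair bits. We run $\mathcal A$ on it. If $\mathcal A$ succeeds and $\mathcal E$ holds, we read off a solution of $x$. Thus for every even $N\ge n^C$,
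\begin{equation}\label{reduction}
\Pr(\text{a uniform }x\text{ is solved})\ge P_{\mathcal A}(N,1)-o(1).
\end{equation}

Suppose that $\limsup_NP_{\mathcal A}(N,1)>0$. Try all even $N$ between $n^C$ and $(n+1)^C$ and check each answer. By (\ref{reduction}), the success probability does not tend to zero with $n$. This proves the last statement of the theorem.

Now assume (a). We use Yao's amplification argument \cite{Yao}. Solving $n$ instances of $\mathcal R$ of length $n$ is again a problem in PPAD, since we may take the disjoint union of the Pure-Circuit instances. By (\ref{reduction}), some algorithm solves $n$ independent uniform instances simultaneously with probability at least a constant $p>0$, for all large $n$.

Let $g(x)$ be its success probability when $x$ is put at a random position and the other instances are uniform. Let $B=\{x:g(x)<p/(2n)\}$ and let $b=2^{-n}|B|$. Separating the cases in which no instance or some instance lies in $B$ gives
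\begin{equation}
p\le(1-b)^n+n\cdot\frac p{2n}.
\end{equation}
Hence $b=O(1/n)$. Any $x\notin B$ is solved with probability at least $1-e^{-pn/2}$ after $n^2$ repetitions. This proves (b).

Assume (b). Encode each matching by $N$ keys of $N$ bits, one for each vertex: sort the vertices by key and pair consecutive ones. Append the binary fields and the truncated real fields. Finding a $1/(2N)$-Nash equilibrium of the game encoded by such a string is a problem in PPAD. Given a random game, we can sample its keys by drawing $N$ random keys for each matching and assigning consecutive pairs of them to its edges, in random order and orientation. The resulting string is uniform up to exponentially small total variation error. By (b) it is solved with probability $1-o(1)$. Truncating the fields changes the payoffs by $O(2^{-N})$, so (c) follows. Finally, (c) implies (a). $\square$

\subsection{Generic fields}\label{S52}

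We prove Theorem (2). Its second statement holds because approximate Nash equilibrium is in PPAD. For the first, define for each algorithm $\mathcal A$ and positive integer $s$
\begin{equation}
\mathcal O(\mathcal A,s)=\{\rho\in\mathcal D:\ P_{\mathcal A}(N,\rho)<1/s\text{ for some even }N\ge s\}.
\end{equation}
For fixed $N$, the law of the game is continuous in $\rho$ in total variation. So these sets are open. There are countably many of them, and every density in their intersection has the required property. By Baire's theorem it suffices to show the following: if one of them is not dense, then every $\mathcal R$ in PPAD is easy in the worst case.

Suppose $\mathcal O(\mathcal A,s)$ misses a ball around $\rho_0$. After shrinking the ball, we may take $\rho_0$ piecewise linear with rational data and $1/2<\rho_0<2$. We write an input $x\in\{0,1\}^n$ into a small perturbation of $\rho_0$.

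Put $w=2^{-\lceil\log n\rceil}$. For $j\le n$, let $\varphi_j$ vanish outside $[(j-1)w,jw]$. On this interval, let it interpolate linearly the values $0,1/n,0,-1/n,0$ at five equally spaced points. Set
\begin{equation}
\rho_x=\rho_0+\sum_{j=1}^nx_j\varphi_j.
\end{equation}
For large $n$, every $\rho_x$ is a density in the ball. Hence $P_{\mathcal A}(N,\rho_x)\ge1/s$ for all even $N\ge s$. At the dyadic point $\tau_j=(j-\frac12)w$, the distribution functions satisfy
\begin{equation}
F_x(\tau_j)-F_0(\tau_j)=x_j\frac w{4n},\qquad\frac w{4n}\ge\frac1{8n^2}.
\end{equation}

Take a program with $\rho_0$ built in. On input a suitable fixed power of $n$, it requests $n^5$ coins at each threshold $\tau_j$ and estimates $x_j$ from their mean. It then outputs $\Psi$ of the estimated string. If the fields have density $\rho_x$, Hoeffding's inequality shows that the estimate equals $x$ except with probability at most $2ne^{-n/128}$. Theorem (3) covers this job when $N=2n^C$ for a suitable integer $C$.

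Given $x$, we sample the game with density $\rho_x$ at this size. The digits of the fields can be sampled in polynomial time with exponentially small error, since $F_x$ is piecewise quadratic with rational coefficients. We run $\mathcal A$, read off the solution of the job, and check it. Because Theorem (3) is uniform in $\rho$, this solves $x$ with probability at least $1/s-o(1)$, uniformly over all $x\in\{0,1\}^n$. A constant number of repetitions raises the probability to $2/3$. Hence $\mathcal R$ is easy in the worst case. $\square$

\section{Conclusion}\label{S6}

We constructed, for each $\alpha\in(0,1)$, a graphical game with fixed couplings and independent fields on the union of three random matchings. For its $N^{-\alpha}$-Nash equilibria we proved three things.
(i) In a typical instance, every equilibrium computes global quantities and runs a universal machine for polynomially many steps.
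(ii) With uniform fields, finding an equilibrium is complete for PPAD problems on uniformly random inputs.
(iii) If PPAD is hard in the worst case, then for a generic density of the fields every efficient algorithm fails with high probability along a sequence of sizes.
The same payoffs on a finite tree give a problem that is solvable in polynomial time at this accuracy. The difficulty thus comes from the loops of the random graph.

The construction uses a very large constant number of actions and couplings that depend on the color of the edge. It also needs every player to be within a polynomially small tolerance of a best response. It does not determine the complexity at fixed $\epsilon$, or that of mixed equilibria in the two-action ensemble of Ref.~\cite{RRZ}.

\appendix

\section{More details on Lemmas $(2)$, $(3)$ and $(6)$}\label{details}

\textbf{On Lemma (2)}:
Friedman's theorem for a union of independent random perfect matchings \cite{Fri} (see also Ref.~\cite{BC}) says, in degree three, that all nontrivial eigenvalues have modulus at most $2\sqrt2+o(1)$ with high probability. Since $2\sqrt2<2.83$, this gives (G1).

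For (G2), expose one by one the $O(2^{R_0})$ edges incident to the ball around a fixed vertex. Each ends at an already seen vertex with conditional probability $O(2^{R_0}/N)$. Two cycles require two such events, which has probability $O(2^{4R_0}/N^2)=O(N^{-6/5})$. Now sum over the centers.

We deduce (G3) from (G1) by the Chebyshev polynomial argument used for distances in Ramanujan graphs (see Ref.~\cite{LP}). The adjacency matrix of $\mathcal H$ is $A^2-3I$. The matrix $T_{2s}(A/2.83)$ is a polynomial of degree $s$ in $A^2$, so its $(u,v)$ entry vanishes if $d(u,v)>s$. By (G1) it equals $(\Theta/N)\mathbf 1\mathbf 1^{\mathsf T}+E$, where $\|E\|\le1$ and
\begin{equation}
\Theta=T_{2s}(3/2.83)\ge\tfrac12(1.41)^{2s}\ge\tfrac12\,2^{0.99s}.
\end{equation}
The squares of the entries of $E$ sum to at most $N$. Each pair at distance greater than $s$ contributes $\Theta^2/N^2$ to this sum. There are thus at most $4N^32^{-1.98s}$ such pairs. This is less than $N^{1.6}$ for $s=s_0$, and less than $1$ for $s=\lfloor2\log N\rfloor$.

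\textbf{On Lemma (3a)}:
A cycle of $f$ of length $t$ gives a closed walk $v,\pi_jv,f(v),\pi_jf(v),\dots$ of length $2t$ in $\mathcal G$. Fix $T$, and let $Y$ count the cycles with $2\le t\le T$ whose walk has $2t$ distinct vertices.

For length $t$ there are $(1+o(1))N^{2t}/t$ choices of the vertices and $2^t$ choices of the colors. The edges are present with probability $(1+o(1))N^{-2t}$, and the bits select them with probability $2^{-t}$. Hence $\mathbb EY\to H=\sum_{t=2}^T1/t$.

In $\mathbb EY^2$, the pairs of vertex-disjoint walks contribute $H^2+o(1)$. If two walks meet but have different sets of colored edges, their union has more edges than vertices. Such pairs contribute $O_T(1/N)$. A given colored cycle carries at most two walks, one in each direction, so the pairs with equal edge sets contribute at most $2\mathbb EY$. Therefore $\operatorname{Var}Y\le2H+o(1)$, and $\Pr(Y<H/2)\le8/H+o(1)$. Now let $T\to\infty$.

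\textbf{On Lemma (3b)}:
If the ball of radius $R_0$ around $v$ in $\mathcal G$ contains a cycle, choose a color $j$ carried by at most a third of its edges. Otherwise choose any $j$. Let $a$ and $b$ be the two permutations $\pi_c\pi_j$ with $c\ne j$, and put $t_0=\lfloor R_0/4\rfloor$. Fix $u$ with $d(u,v)\le d_0$. There are at most $2N^{1/2000}$ such vertices, so it suffices to show
\begin{equation}\label{periodic}
\Pr(u\in Z(f))\le N^{-1/1000}.
\end{equation}

First, no nonempty word of at most $t_0$ letters $a,b$ fixes $u$. Such a word would give a closed walk inside the ball in which cyclically consecutive edges have different colors. By (G2), this walk must wind around the unique cycle. But exactly half of its steps have color $j$, contrary to the choice of $j$.

Second, identify permutations with their matrices, and put $P=(a+b)/2$ and $Q=(I+P)/2$. The six products $\pi_{c'}\pi_c$ are $a$, $b$, $ab^{-1}$ and their inverses. For a unit vector $g$ orthogonal to the constants, (G1) and the triangle inequality give
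\begin{align}
0.99\le9-\langle g,A^2g\rangle&=\|g-ag\|^2+\|g-bg\|^2+\|g-ab^{-1}g\|^2\nonumber\\
&\le3\|g-ag\|^2+3\|g-bg\|^2=12\big(1-\langle g,Pg\rangle\big).
\end{align}
Hence $\|Qg\|^2\le(1+\langle g,Pg\rangle)/2\le0.96$. As $Q$ is doubly stochastic, it follows that
\begin{equation}\label{mix}
|Q^t(x,y)-1/N|\le0.98^{\,t}\quad\text{for all }x,y,t.
\end{equation}

Consider the walk from $u$ that waits with probability $1/2$ and otherwise applies $a$ or $b$ at random. Its transition probabilities obey (\ref{mix}). Let $t_*$ be the first time that a move, as opposed to a wait, lands on a previously visited vertex. Until then every move starts from a vertex that has not been left before. We may therefore couple the moves with the orbit of $u$ under $f$. Then $u$ is periodic exactly when the walk is at $u$ at time $t_*$.

Put $T=\lfloor N^{0.6}\rfloor$. By the first step and (\ref{mix}),
\begin{equation}
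\Pr(u\in Z(f),\ t_*\le T)\le\sum_{t_0<t\le T}Q^t(u,u)\le N^{-0.4}+50\cdot0.98^{\,t_0}=O(N^{-0.0014}).
\end{equation}
To bound $\Pr(t_*>T)$, observe the walk at the first $k=\lfloor T/t_1\rfloor$ multiples of $t_1=\lceil100\log N\rceil$. Given the past, each observation equals any specified vertex with probability at least $1/(2N)$. The observations are all distinct with probability at most $\exp[-k(k-1)/(4N)]$. Some block of $t_1$ steps has no move with probability at most $k2^{-t_1}$. If neither event occurs, then $t_*\le T$. Both bounds are $o(1/N)$, and (\ref{periodic}) follows.

\textbf{On Lemma (6)}:
The distribution function of a real field satisfies $x/2\le F(x)\le2x$. Therefore
\[
\Pr(\eta<x)\le N(2x)^q,\qquad\Pr(\eta>x)\le\exp[-N(x/2)^q].
\]
With high probability $\eta$ is within a factor $\log N$ of $N^{-1/q}=N^{-4\kappa}$. In the same way $\theta$ is within a factor $\log N$ of $N^{-\kappa}$. Condition on such values and on the graph. The vertices are then leaders independently, with probability
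\begin{equation}
p=F(\theta)^{4q-1}=N^{-1+\kappa+o(1)}.
\end{equation}
Binomial concentration and $\beta\ge6\kappa$ give (a).

The density of $U''_v$ near $\theta$ is $O(\theta^{4q-2})$. The expected number of vertices with $|U''_v-\theta|\le2\zeta$ is thus $O(N\theta^{4q-2}\zeta)=N^{2\kappa-\beta+o(1)}=o(1)$. The identifiers fail to be separated with probability $O(m^2\eta)=N^{-2\kappa+o(1)}$. This proves (b).

For (c), fix a shortest path in $\mathcal H$ for each pair of vertices, before revealing the leaders. By (G3), the expected number of pairs of leaders at distance greater than $s_0$ is at most $p^2N^{1.6}=o(1)$.

For a pair at distance at most $s_0$, the number of vertices within distance $s_0/2$ of its path is at most $2(s_0+1)4^{s_0/2}=N^{3/4+o(1)}$. The expected number of triples formed by such a pair of leaders and a third leader in this neighborhood is at most
\[
p^3N^{11/4+o(1)}=N^{3\kappa-1/4+o(1)}=o(1).
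\]
With high probability there are no such distant pairs and no such triples. Then every vertex on the path between two leaders is within $s_0/2$ of one of them, and is farther than that from all other leaders. So the path lies in the union of the two cells. It starts in one and ends in the other, so one of its edges joins them.

\end{document}
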